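# Error Bounds for Multivariate Density Surrogates Using Marginal Christoffel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate moment filter of Wu and Lindquist replaces a density on $\mathbb R^d$ by a surrogate with the same power moments up to order $2n$ in each variable. In this paper, we ask whether the error in the joint distribution function has a bound that depends only on the marginal moments. Let $\varepsilon_i$ be the maximum of the degree-$n$ Christoffel function of the $i$th marginal, which is the worst-case Kolmogorov error of that marginal. For $d=2$ we prove that every moment-matching density has Kolmogorov error at most $\frac72(\varepsilon_1+\varepsilon_2)$, assuming only that the moments are finite. For $d\ge3$ no such bound tends to zero. The worst case, over all orders and all pairs of laws with $\max_i\varepsilon_i\le\varepsilon$, lies between $c_d$ and $c_d+24\varepsilon$, where
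$$c_d=\lfloor (d-1)^2/4\rfloor\big/\lfloor (d+1)^2/4\rfloor .$$
The lower bound is approached by smooth positive densities whose moments agree at every order. If the Christoffel functions are formed with an exponent $s\ge1$, for the averages of the two marginals, then their smallness forces a small joint error if and only if $s\ge d$.

## I. Introduction

A Bayesian filter with finite memory must compress the law of the state, and power moments are a natural way to do so. Wu and Lindquist [1] retain the moments of order at most $2n$ in each of the $d$ variables and rebuild a density from them. Zhao and Sarmavuori [2] rebuild a quadrature rule instead. In either case one wants to know how much accuracy the retained moments guarantee.

For a scalar state the answer is classical. By the Chebyshev–Markov–Stieltjes inequalities, two distribution functions with the same moments up to order $2n$ differ by at most the Christoffel function [3], [4]. This bound is sharp, and it is computed by inverting one Hankel matrix.

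For a vector state there have been three main approaches. The first is qualitative. Petersen [5] proved that a measure is determined by its moments if all its marginals are; see also [6, Theorem 14]. His theorem gives no error bound at a finite order.

The second approach gives rates under further hypotheses. Klivans and Meka [7], building on estimates of Klebanov and Rachev, use control of the growth of the moments. Musco et al. [8] bound the Wasserstein distance for laws on a cube. Gopalan et al. [9] combine univariate polynomial approximations whose higher norms are controlled.

The third approach is that of [1, Section V], where the prior $\rho$ and its surrogate are both compared with the product $\breve\rho$ of the marginal maximum entropy densities. The resulting bound involves the entropy difference $H[\breve\rho]-H[\rho]$. This is at least $\sum_iH[\rho_i]-H[\rho]$, so for a prior with dependent coordinates the bound does not tend to zero. However, the reduction to marginals suggests a question which, to our knowledge, has not been asked.

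*If the retained moments determine each marginal distribution function to within $\varepsilon$, how well do they determine the joint distribution function?*

In this paper, we show that the answer is $O(\varepsilon)$ in the plane and $c_d+O(\varepsilon)$ in dimension $d$, where $c_3=1/4$ and $c_d\to1$. The problem is formulated in Section II. An $L^2$ argument like Petersen's gives only $\sqrt\varepsilon$ in the plane, and Section III proves the $L^1$ estimate that removes this loss. The upper bounds follow in Section IV. Section V shows that the constant $c_d$, the exponent threshold $s=d$, and the square root in our pointwise bound are all sharp. Consequences and limitations are discussed in Section VI.

## II. Problem formulation

Let $n\ge1$ and $\mathcal J_n=\{0,\dots,n\}^d$. Two probability measures $\mu,\nu$ on $\mathbb R^d$ *match on* $\mathcal J_{n}$ if each monomial $x^\kappa$, $\kappa\in\mathcal J_{n}$, is integrable for both and has the same integral.

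In [1], an order-$2n$ density surrogate of a prior is a density that matches it on $\mathcal J_{2n}$. It is sought in the form $\theta/q$, with $q$ a polynomial, by minimizing $\mathbb{KL}(\theta\|\cdot)$ for a reference density $\theta$. Our upper bounds hold for every surrogate, and do not depend on the existence of one of this form.

As in [1], the error is measured by the Kolmogorov distance
$$V(\mu,\nu)=\sup_{t\in\mathbb R^d}|F_\mu(t)-F_\nu(t)|,\qquad F_\mu(t)=\mu\{x:x_i\le t_i\ \text{for all } i\}.$$

Let $m$ be a probability measure on $\mathbb R$, let $G(x)=(1,x,\dots,x^n)^\top$, and assume that $\Sigma=\int GG^\top dm$ is finite and positive definite. Definiteness is automatic for densities. The Christoffel function is
$$\lambda_n(t;m)=\frac1{G(t)^\top\Sigma^{-1}G(t)}=\min\Big\{\int p^2dm:\ \deg p\le n,\ p(t)=1\Big\}.\tag{1}$$

**Definition 2.1.** A pair $\mu,\nu$ is *admissible of order $2n$* if it matches on $\mathcal J_{2n}$ and each marginal $\mu_i$ has $\Sigma\succ0$. Its *marginal resolutions* are $\varepsilon_i=\max_t\lambda_n(t;\mu_i)$. We denote by $\omega_d(\varepsilon)$ the supremum of $V(\mu,\nu)$ over all $n$ and all admissible pairs of order $2n$ with $\max_i\varepsilon_i\le\varepsilon$.

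The problem is to determine $\omega_d(\varepsilon)$ for small $\varepsilon$. Throughout, $\sigma(f)$ means $\int f\,d\sigma$.

## III. The univariate problem and the approximation of a step function

We first recall the Chebyshev–Markov–Stieltjes inequalities [3, Theorems 6.5, 7.2, 9.2]. Their proof uses only the moments up to order $2n$.

**Lemma 3.1.** For all but at most $n$ exceptional values of $t$, the minimizer $\ell$ in (1) has $n$ simple real zeros. Let $\xi_0<\dots<\xi_n$ be these zeros together with $t$, and put $w_j=\lambda_n(\xi_j;m)$. Then $\sum_jw_j\delta_{\xi_j}$ has the moments of $m$ up to order $2n$. Every measure $m'$ with these moments satisfies, for $0\le k\le n$,
$$\sum_{j<k}w_j\le m'((-\infty,\xi_k))\le m'((-\infty,\xi_k])\le\sum_{j\le k}w_j .\tag{2}$$

Thus two such distribution functions differ at $t$ by at most $\lambda_n(t;m)$. Moving the node $t$ slightly to the right lowers the distribution function of the quadrature measure at $t$ by almost this amount. Hence $\varepsilon_i$ is exactly the worst-case error of the $i$th marginal.

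The next lemma uses the Laplace transform interpolation formula of Graham–Vaaler and Holt–Vaaler [10], [11]; see also [12, Section 2]. We combine it with the fact that a log-concave probability density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$ [13, Lemma 5.5].

**Lemma 3.2.** Let $p(x)=\prod_{j=1}^n(1-\alpha_j(x-t))$ with $\alpha_j\in\mathbb C$, and put $v^2=\sum_j(\operatorname{Re}\alpha_j)^2$. There is a real polynomial $r$ of degree at most $n$ such that
$$|\mathbf 1_{\{x>t\}}-r(x)|\le|p(x)|\min\Big\{1,\frac1{v|x-t|}\Big\},\qquad x\in\mathbb R.\tag{3}$$

*Proof.* Take $t=0$. Replacing each $\alpha_j$ by its real part does not increase $|p|$ on $\mathbb R$, so we may assume the $\alpha_j$ are real. If $v=0$, take $r=0$.

Otherwise let $X=\sum_j\alpha_jE_j$, where the $E_j$ are independent exponential variables of mean one. The density $g$ of $X$ is a convolution of log-concave densities, hence log-concave. Its variance is $v^2$, so $g\le1/v$.

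Put $a=1/\max_j|\alpha_j|$. In the strip $|\operatorname{Re}z|<a$ we have $\mathbb Ee^{zX}=1/p(z)$. Therefore the two formulas
$$r(z)=p(z)\int_0^\infty e^{zy}g(y)\,dy\quad(\operatorname{Re}z<a),$$
$$r(z)=1-p(z)\int_{-\infty}^0e^{zy}g(y)\,dy\quad(\operatorname{Re}z>-a)$$
agree in the strip and define an entire function, real on $\mathbb R$.

Using the first formula for $\operatorname{Re}z\le0$ and the second for $\operatorname{Re}z>0$ gives $|r|\le1+|p|$ on $\mathbb C$. So $r$ is a polynomial of degree at most $n$. For real $z=x$, the integral used is at most $1$ and at most $1/(v|x|)$, which proves (3). ∎

The extra decay in (3) is matched to the spacing of the quadrature nodes. This gives the key estimate.

**Lemma 3.3.** Let $\varepsilon=\max_x\lambda_n(x;m)$, and let $t$ be nonexceptional. There is a polynomial $r$ of degree at most $n$ such that $e=\mathbf 1_{\{x>t\}}-r$ satisfies
$$\int e^2dm'\le\lambda_n(t;m),\qquad\int|e|\,dm'\le2\sqrt{\varepsilon\,\lambda_n(t;m)}\le2\varepsilon\tag{4}$$
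for every $m'$ with the moments of $m$ up to order $2n$.

*Proof.* Apply Lemma 3.2 to $\ell$. If $z_1,\dots,z_n$ are its zeros, then $v^2=\sum_j(z_j-t)^{-2}$ and
$$|e|\le|\ell|\sqrt\varphi,\qquad\varphi(x)=\min\{1,\,v^{-2}(x-t)^{-2}\}.$$
Since $\int\ell^2dm'=\lambda_n(t;m)$, the first inequality follows.

For $0<y<1$, the set $I_y=\{\varphi>y\}$ is an open interval containing $t$. If it contains $N(y)$ of the zeros, it contains $N(y)+1$ nodes. By (2), its mass is at most the sum of the weights of these nodes and of the at most two adjacent nodes. Hence $m'(I_y)\le(N(y)+3)\varepsilon$. Integrating in $y$ gives
$$\int\varphi\,dm'\le\varepsilon\Big(3+\sum_j\varphi(z_j)\Big)\le\varepsilon\Big(3+v^{-2}\sum_j(z_j-t)^{-2}\Big)=4\varepsilon .$$
The Cauchy–Schwarz inequality completes the proof. ∎

## IV. Error analyses of the density surrogate

### A. A bound using the marginal Hankel matrices

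Put $M=\lfloor(d-1)^2/4\rfloor$, so that $M+d=\lfloor(d+1)^2/4\rfloor$ and $c_d=M/(M+d)$.

**Theorem 4.1.** Let $\mu,\nu$ be admissible of order $2n$. For every $t\in\mathbb R^d$,
$$|F_\mu(t)-F_\nu(t)|\le c_d+\frac{6d-5}{M+d}\sum_{i=1}^d\sqrt{\varepsilon_i\,\lambda_n(t_i;\mu_i)} .\tag{5}$$
In particular, for $d=2$,
$$V(\mu,\nu)\le\tfrac72(\varepsilon_1+\varepsilon_2).\tag{6}$$

*Proof.* The left side of (5) is right-continuous and the right side is continuous, so we may assume every $t_i$ is nonexceptional. Put
$$\sigma=\mu-\nu,\qquad\lambda_i=\lambda_n(t_i;\mu_i),\qquad\delta_i=\sqrt{\varepsilon_i\lambda_i},\qquad u_i=\mathbf 1_{\{x_i>t_i\}}-\tfrac12 .$$
By Lemma 3.1, $|\sigma(u_i)|\le\lambda_i\le\delta_i$.

Let $e_i(x_i)$ be given by Lemma 3.3. For $i\ne j$, the product $(u_i-e_i)(u_j-e_j)$ is a polynomial of degree at most $n$ in each variable, so $\sigma$ annihilates it. Therefore
$$\sigma(u_iu_j)=\sigma(u_ie_j)+\sigma(u_je_i)-\sigma(e_ie_j).$$
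Since $|u_i|=1/2$, applying (4) to both measures gives
$$|\sigma(u_iu_j)|\le2\delta_j+2\delta_i+2\sqrt{\lambda_i\lambda_j}\le3(\delta_i+\delta_j).\tag{7}$$

Now let $S$ be the number of indices with $x_i>t_i$, and let $Q=(S-1)(S-d)$. The function $(M+d)\mathbf 1_{\{S=0\}}-Q$ equals $M$ when $S=0$ and $(S-1)(d-S)$ otherwise. It therefore takes values in $[0,M]$, and
$$(M+d)\,|F_\mu(t)-F_\nu(t)|\le M+|\sigma(Q)|.$$
From $S=d/2+\sum_iu_i$ we obtain $Q=\sum_{i\ne j}u_iu_j-\sum_iu_i+\text{const}$. By (7), $|\sigma(Q)|\le(6d-5)\sum_i\delta_i$, which proves (5). For $d=2$ we have $M=0$, and (6) follows. ∎

The linear order in (6) cannot be improved. Indeed, take two nearly extremal univariate measures and multiply both by a common second factor with the same moments.

The bound also passes through a measurement update.

**Corollary 4.2.** Let $d=2$, and let $\hat\rho$ be an order-$2n$ surrogate of the density $\rho$. Suppose the likelihood has the form $g(x)=\int_{y\ge x}\chi(y)\,dy$ with $\chi\in L^1(\mathbb R^2)$; for a Schwartz function $g$ one takes $\chi=\partial_1\partial_2g$. If $Z=\int g\rho$ and $\hat Z=\int g\hat\rho$ are positive, then
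$$V(g\rho/Z,\ g\hat\rho/\hat Z)\le7\|\chi\|_1(\varepsilon_1+\varepsilon_2)/\hat Z .$$

*Proof.* By Fubini's theorem,
$$\int_{x\le t}g\,(\rho-\hat\rho)\,dx=\int\chi(y)\,(F_\rho-F_{\hat\rho})(t\wedge y)\,dy .$$
The modulus of this is at most $B=\|\chi\|_1V(\rho,\hat\rho)$, and letting $t\to\infty$ gives $|Z-\hat Z|\le B$. The normalized distribution functions thus differ by at most $2B/\hat Z$, and (6) applies. ∎

### B. A bound using higher exponents

For $s\ge1$ define
$$\lambda_{n,s}(t;m)=\inf\Big\{\int|p|^sdm:\ \deg p\le n,\ p(t)=1\Big\}.$$
For $1\le k\le d$, let $c_{d,k}$ be the maximum of $\pi^+(0)-\pi^-(0)$ over pairs of probability measures on $\{0,1\}^d$ with the same marginals on every set of $k$ coordinates. This is the additive form of the approximate inclusion–exclusion problem of Linial and Nisan [14].

Clearly $c_{d,d}=0$. The uniform laws on the even and on the odd vectors show that $c_{d,k}\ge2^{1-d}$ for $k<d$.

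**Lemma 4.3.** For $d\ge3$, $c_{d,2}=c_d$.

*Proof.* The quadratic $Q$ above, with $S=\sum_ib_i$ for $b\in\{0,1\}^d$, gives $c_{d,2}\le c_d$.

Conversely, choose an integer $1<j<d$ with $(j-1)(d-j)=M$. The divided difference at $0,1,j,d$ annihilates quadratics. Its negative coefficients are $-1/(jd)$ at $0$ and $-1/(jM)$ at $j$. Normalizing its negative and positive parts gives two laws for $S$ with the same first two moments. They give $S=0$ the probabilities $M/(M+d)$ and $0$, respectively.

Spread each law uniformly over the level sets of $S$. The resulting measures are exchangeable and have the same $\mathbb ES$ and $\mathbb ES(S-1)$, hence the same pair marginals. ∎

The following bound uses Hölder's inequality, in the spirit of [5] and [9].

**Theorem 4.4.** Let $s\ge1$ and $k=\min\{\lfloor s\rfloor,d\}$. Let $\mu,\nu$ match on $\mathcal J_n$, and put $m_i=(\mu_i+\nu_i)/2$. If $\lambda_{n,s}(t_i;m_i)<\varepsilon\le1$ for every $i$, then
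$$|F_\mu(t)-F_\nu(t)|\le c_{d,k}+C_d\,\varepsilon^{1/s},$$
where $C_d$ depends only on $d$. If $s\ge d$, the left side is at most $2\big((1+\varepsilon^{1/s})^d-1\big)$.

*Proof.* Put $b_i=\mathbf 1_{\{x_i>t_i\}}$. Lemma 3.2 gives polynomials $r_i(x_i)$ of degree at most $n$ such that $e_i=b_i-r_i$ has norm at most $\varepsilon^{1/s}$ in $L^s(m_i)$. For a set $A$ of at most $k$ indices,
$$\Big|\prod_{i\in A}b_i-\prod_{i\in A}r_i\Big|\le\prod_{i\in A}(1+|e_i|)-1 .$$
The measure $\sigma=\mu-\nu$ annihilates $\prod_Ar_i$. Since $|A|\le s$, Hölder's inequality for $(\mu+\nu)/2$ gives
$$\Big|\sigma\Big(\prod_{i\in A}b_i\Big)\Big|\le2\big((1+\varepsilon^{1/s})^{|A|}-1\big).\tag{8}$$
The same holds with $1-b_i$ in place of $b_i$, which proves the case $s\ge d$.

In general, the differences $\pi^+-\pi^-$ are exactly the signed measures of total variation at most $2$ that annihilate the polynomials of degree at most $k$ on $\{0,1\}^d$. By finite-dimensional duality, $\mathbf 1_{\{b=0\}}$ lies within $c_{d,k}/2$, in the uniform norm, of a multilinear polynomial of degree at most $k$. Apply (8) to its monomials. ∎

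For even $s$ and measures that match on $\mathcal J_{sn}$, the number $\lambda_{n,s}(t_i;m_i)$ is the value of a convex program whose data are the marginal moments.

## V. Sharpness of the error bounds

### A. Correcting the high moments

We need a variant of Boas's theorem [15] that every sequence is the moment sequence of a signed measure.

**Lemma 5.1.** Let $D\ge0$ and $\eta>0$. Let $(y_\kappa)_{\kappa\in\mathbb N_0^d}$ be real numbers with $y_\kappa=0$ for $|\kappa|\le D$. There is a signed measure $\gamma$, with all absolute moments finite, such that
$$\gamma(x^\kappa)=y_\kappa\ \text{ for all }\kappa,\qquad\int(1+|x|)^Dd|\gamma|<\eta .$$

*Proof.* We construct measures $\gamma_j$ successively for the integers $j>D$. Point evaluations span the dual of the polynomials of total degree at most $j$. So there is a finitely supported signed measure whose moments of degree below $j$ vanish, and whose moments of degree $j$ are $y_\kappa-\sum_{D<i<j}\gamma_i(x^\kappa)$.

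Dilate its support by a factor $a$ and multiply its weights by $a^{-j}$. This preserves the moments of degree at most $j$. For large $a$, the resulting measure $\gamma_j$ satisfies
$$\int(1+|x|)^{\max\{D,j-1\}}d|\gamma_j|<2^{-j}\eta .$$
The sum $\gamma=\sum_j\gamma_j$ has the required properties. ∎

### B. Failure when the dimension exceeds the exponent

**Theorem 5.2.** Let $1\le s<d$, $k=\lfloor s\rfloor$ and $\varepsilon>0$. There are an integer $n$ and probability measures $\mu,\nu$ on $\mathbb R^d$, with strictly positive $C^\infty$ densities, such that:

1. all moments of $\mu$ and $\nu$ are finite and equal;
2. $\sup_t\lambda_{n,s}(t;m_i)<\varepsilon$ for every $i$, where $m_i=(\mu_i+\nu_i)/2$;
3. $F_\mu(0)-F_\nu(0)>c_{d,k}-\varepsilon$.

The idea is as follows. Small masses at $N$ remote points on each axis can hide an interaction among $k+1$ coordinates from all moments of degree below $(k+1)N$. A marginal test polynomial avoids these points at a cost of only $N$ in degree. Its $s$th power then grows with degree about $sN<(k+1)N$.

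*Proof.* Put $\eta=\varepsilon/5$, and choose $T\ge1$ with $(2/T)^s<\eta$. For $|t|\le T$ let
$$\psi_t(x)=\Big(1-\frac{(x-t)^2}{(T+1)^2}\Big)^L .$$
On $[-1,1]$ we have $0\le\psi_t\le1$. Choose $L\ge1$ so that $\int_{-1}^1\psi_t\,dx<\eta$ for all $|t|\le T$. Since $s<k+1$, we can then choose $N$ so that $n=N+2L$ satisfies
$$sn<(k+1)N.\tag{9}$$

*Step 1: hiding the interaction.* Let $\beta_0,\beta_1$ be the uniform laws on $[-1,0]$ and $[0,1]$, and let $\pi^\pm$ attain $c_{d,k}$. Put
$$\mu^\pm=\sum_b\pi^\pm(b)\,\beta_{b_1}\otimes\dots\otimes\beta_{b_d}.$$
Then $F_{\mu^+}(0)-F_{\mu^-}(0)=c_{d,k}$. All marginals of $\mu^\pm$ are dominated by Lebesgue measure on $[-1,1]$.

For large $R$ let $\mathcal X_R=\{R,2R,\dots,NR\}$. Let $\tau_R$ be the signed measure on $\mathcal X_R$ with the same moments as $\beta_1-\beta_0$ in degrees below $N$. Its weights are $\int l_j(x/R)\,d(\beta_1-\beta_0)$, where the $l_j$ are the Lagrange polynomials of the nodes $1,\dots,N$. They are $O(1/R)$, because $\beta_1-\beta_0$ has mass zero.

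The measures $\tilde\beta_0=\beta_0$ and $\tilde\beta_1=\beta_1-\tau_R$ have equal moments in degrees below $N$. Define
$$\sigma_R=\sum_b(\pi^+(b)-\pi^-(b))\,\tilde\beta_{b_1}\otimes\dots\otimes\tilde\beta_{b_d}.$$
If $|\kappa|<(k+1)N$, at most $k$ entries of $\kappa$ are $N$ or more. The product $\prod_i\tilde\beta_{b_i}(x^{\kappa_i})$ then depends on at most $k$ coordinates of $b$, so $\sigma_R(x^\kappa)=0$. By (9),
$$\sigma_R(x^\kappa)=0\qquad\text{for }|\kappa|\le sn .\tag{10}$$
The measure $\gamma_R=\sigma_R-(\mu^+-\mu^-)$ is supported in $([-1,1]\cup\mathcal X_R)^d$ and has total variation $O(1/R)$.

*Step 2: marginal test polynomials.* Let $m_{R,i}$ be Lebesgue measure on $[-1,1]$ plus the $i$th marginal of $|\gamma_R|$. The polynomial $\Pi(x)=\prod_{j=1}^N(1-x/(jR))$ vanishes on $\mathcal X_R$, and it tends to $1$ uniformly on $[-T,T]$ as $R\to\infty$. Define
$$p_t(x)=\begin{cases}\Pi(x)\psi_t(x)/\Pi(t),&|t|\le T,\\[2pt](1-\Pi(x))/(1-\Pi(t)),&|t|>T,\ |\Pi(t)|\le\frac12,\\[2pt]x\Pi(x)/(t\,\Pi(t)),&|t|>T,\ |\Pi(t)|>\frac12 .\end{cases}$$
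Then $\deg p_t\le n$ and $p_t(t)=1$.

In the first and third cases $p_t$ vanishes on $\mathcal X_R$, and $\int|p_t|^sdm_{R,i}$ is at most $\eta+o(1)$ and $(2/T)^s+o(1)$, respectively. In the second case $p_t\to0$ uniformly on $[-1,1]$ and $|p_t|\le2$ on $\mathcal X_R$, so the integral is $o(1)$. These estimates are uniform in $t$.

Fix $R$ so large that $\Pi\ge1/2$ on $[-T,T]$, $|\gamma_R|(\mathbb R^d)<\eta$, and
$$\int|p_t|^sdm_{R,i}<2\eta\qquad\text{for all }t,i .$$
All three denominators have modulus at least $1/2$. Hence the coefficients of $p_t$ are bounded uniformly in $t$.

*Step 3: matching all moments.* By (10) and Lemma 5.1 with $D=sn$, there is a signed measure $\gamma'$ with the same moments as $\sigma_R$ such that
$$|\gamma'|(\mathbb R^d)<\eta,\qquad\int|p_t(x_i)|^sd|\gamma'|<\eta\quad\text{for all }t,i.$$
Let $\gamma^+-\gamma^-$ be the Jordan decomposition of $\gamma_R-\gamma'$. This measure has mass zero, so $\gamma^+$ and $\gamma^-$ have a common mass $a<\eta$. Put
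$$\mu=\frac{\mu^++\gamma^+}{1+a},\qquad\nu=\frac{\mu^-+\gamma^-}{1+a}.$$
Their difference is a multiple of $\sigma_R-\gamma'$, so all their moments agree. By construction, $\int|p_t|^sdm_i<3\eta$ for all $t,i$.

*Step 4: smoothing.* Convolve both measures with $\mathcal N(0,h^2I)$. The moments remain equal, and the densities become smooth and positive. The $L^s(m_i)$ norm of $p_t$ changes by $O(h)$, uniformly in $t$, because its coefficients are bounded and all moments are finite. So $\int|p_t|^sdm_i<4\eta$ for small $h$.

Since $\mu^\pm$ have densities, their smoothed distribution functions at $0$ differ by more than $c_{d,k}-\eta$ for small $h$. Hence
$$F_\mu(0)-F_\nu(0)\ge\frac{c_{d,k}-2\eta}{1+a}\ge c_{d,k}-3\eta .\qquad∎$$

Combining these results gives the answer to our question.

**Theorem 5.3.** For every $d\ge1$ and $\varepsilon>0$,
$$c_d\le\omega_d(\varepsilon)\le c_d+24\varepsilon .$$
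In particular, $\omega_d(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $d\le2$.

More generally, fix $s\ge1$. Take the supremum of $V(\mu,\nu)$ over all $n$ and all pairs that match on $\mathcal J_n$ and satisfy $\sup_{i,t}\lambda_{n,s}(t;m_i)<\varepsilon$. As $\varepsilon\to0$, this supremum tends to $c_{d,\min\{\lfloor s\rfloor,d\}}$, which is zero if and only if $s\ge d$.

*Proof.* Since $M+d\ge d(d+2)/4$, Theorem 4.1 gives the upper bound for $\omega_d$. The lower bound is trivial for $d\le2$. For $d\ge3$ it follows from Lemma 4.3 and Theorem 5.2 with $s=2$. The second assertion follows from Theorems 4.4 and 5.2. ∎

### C. The pointwise bound in the plane

In one dimension the error at $t$ is at most $\lambda_n(t)$ itself. In the plane, the square root in (5) is necessary.

**Theorem 5.4.** Let $d=2$, $n\ge3$ and $t=(\frac32,\frac32)$. There is $c>0$ such that, for all small $h>0$, some admissible pair of order $2n$ satisfies
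$$\lambda_n(t_1;\mu_1)+\lambda_n(t_2;\mu_2)=O(h^2),\qquad|F_\mu(t)-F_\nu(t)|\ge ch .$$

*Proof.* Let $W(x)=\prod_{j=1}^n(x-j)$, and regard divided differences as signed measures. Let $\Delta_h$ be $h$ times the divided difference at $1,1+h,\dots,n,n+h$. It annihilates polynomials of degree at most $2n-2$. Its weights tend to $\pm W'(j)^{-2}$ as $h\to0$.

The weights of $\Delta_h/h$ are the residues of $1/(W(z)W(z-h))$. Therefore
$$h^{-1}\Delta_h\big((-\infty,\tfrac32]\big)\longrightarrow\operatorname*{Res}_{z=1}\frac1{W(z)^2}=\frac2{W'(1)^2}\sum_{j=2}^n\frac1{j-1}\ne0 .$$
Let $\Delta'$ be the divided difference at $1,\dots,n$. It annihilates polynomials of degree at most $n-2$, and $\Delta'((-\infty,\frac32])=1/W'(1)\ne0$.

The product $\Delta_h\otimes\Delta'$ annihilates polynomials of total degree at most $3n-3$, and $3n-3\ge2n$. By Lemma 5.1 there is a $\gamma$ with the same moments as this product and with $\int(1+|x|)^{2n}d|\gamma|<h^2$.

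Put $\sigma=\Delta_h\otimes\Delta'-\gamma$. Let $\mu,\nu$ be the normalizations of $\sigma^\pm+h^2\mathcal N(0,I)$. They have equal moments and positive definite marginal Hankel matrices. Their common normalizing constant has a positive limit, so $|F_\mu(t)-F_\nu(t)|\ge ch$.

Finally, $W$ is $O(h)$ on the supports of $\Delta_h$ and $\Delta'$. The test polynomial $W/W(\frac32)$ in (1) thus gives $\lambda_n(t_i;\mu_i)=O(h^2)$. ∎

## VI. Marginal vs joint accuracy: a discussion

For a planar state, as in all the examples of [1], two marginal Hankel matrices certify the accuracy of any surrogate. The mixed moments must be matched, but their values do not enter the bound. The proof of (6) uses them only up to order $n$ in each variable.

For $d\ge3$, no choice of surrogate removes the obstruction. Take the pair of Theorem 5.2 with $s=2$. Its marginal resolutions are below $\varepsilon$ at every sufficiently large order. Any rule based on the moments, including one that selects a Gaussian reference from them, returns the same estimate for both priors. It therefore has error at least $(c_d-\varepsilon)/2$ for one of them. If the density of $\nu$ is used as the reference $\theta$, the Kullback–Leibler surrogate of $\mu$ is $\theta$ itself, and its error exceeds $c_d-\varepsilon$ at every order.

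The same pair shows that Petersen's theorem is unstable for $d\ge3$. Exactly determined marginals determine the joint law. Marginals determined to within an arbitrarily small $\varepsilon$ can leave a joint uncertainty of almost $c_d$, even when every mixed moment is known.

The results have some limitations. We do not claim that the constant $7/2$, or the rate $\varepsilon^{1/s}$ in Theorem 4.4, is optimal. Since the weights in Lemma 3.1 sum to one, $\varepsilon_i\ge1/(n+1)$, so the uniform bound (6) is uninformative at the orders $4$ and $6$ simulated in [1]. Corollary 4.2 concerns one measurement update and does not control the accumulation of errors over time.

## VII. Conclusion

We have determined how the marginal resolutions control the joint error of a moment-matching density. In the plane, the Kolmogorov error is at most $\frac72(\varepsilon_1+\varepsilon_2)$, which is linear as in the classical univariate bound. In dimension $d\ge3$, the worst-case error tends to the positive constant $c_d$ as the resolutions tend to zero. Marginal Christoffel functions with exponent $s$ give a vanishing error bound exactly when $s\ge d$.
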